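# Sample Complexity of Gaussian Support Vector Machine in Reproducing Kernel Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask how many samples the Gaussian support vector machine in the $\frac{2m}{2m-1}$-norm reproducing kernel Banach space needs in order to classify. The inputs are uniform on $\{\pm1\}^d$, and the label is a fixed Boolean function of threshold degree $k$. Up to logarithmic factors, the answer for the hinge loss lies between $d^{k/(2m-1)}$ and $d^{k/m}$, and both ends are attained for every $k$ and $m$. The lower end holds for every loss function, bandwidth and choice of coefficients, and parities attain it. An explicit class of other targets forces the upper end on convex margin losses. Finally, a machine that discards most of its centers attains the lower end for every target.

**Keywords:** support vector machine, reproducing kernel Banach space, tensor kernel, sample complexity, polynomial threshold function.

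## 1 Introduction

A support vector machine (SVM) minimizes a regularized empirical risk, usually over a reproducing kernel Hilbert space (RKHS). Xu and Ye [21] use a $p$-norm reproducing kernel Banach space (RKBS) instead. For $p=\frac{2m}{2m-1}$, the solution is governed by a tensor of order $2m$ (see also [18]). Mo, Wei and Ye [13] compute this SVM by a splitting method that allows lower semi-continuous losses. In some of their experiments, $m=2$ or $m=3$ classifies better than the RKHS $m=1$ with the same Gaussian kernel. We ask how large this advantage is: how does the number $N$ of samples needed for correct classification depend on $m$?

In an RKHS, learning polynomials of degree $k$ in $d$ variables in mean square takes about $d^k$ samples (see [5, 6, 11]). For $\frac{2m}{2m-1}$-norm regularization with $D$ features, margin bounds [3] apply when $N^m\gg D$. The finer results for independent Gaussian features in [4, 9], including the maximum margin theorem of [4], are stated in the same range. Taking $D\approx d^k$ suggests the answer $d^{k/m}$.

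First, we show that this guess is too pessimistic. The SVM learns a parity of degree $k$ as soon as $N\gg d^{k/(2m-1)}$. Next, we show that no function allowed by the representer theorem, and hence no loss function, has a better exponent. Finally, we find targets of the same degree for which the SVM with a convex margin loss does need $d^{k/m}$ samples, although a good classifier of the representer form exists much earlier. This dependence on the target disappears when $m=1$.

| | $x_1\cdots x_k$ | $x_1\cdots x_{k-1}\min\{x_k,x_{k+1}\}$ |
|---|---|---|
| SVM with hinge loss | $k/(2m-1)$ | $k/m$ |
| Best function of the representer form | $k/(2m-1)$ | $k/(2m-1)$ |

*Table 1: The exponent of $d$ in the sample size, for two targets of threshold degree $k$.*

The basic idea is that, on the cube, the SVM is a Gaussian expansion with about $N^{2m-1}$ centers, which are coordinatewise products of data points. The resulting count of signal against noise resembles that for dense associative memories [8]. Related effects are known in Hilbert spaces with spiked covariance. There, classification can be easier than regression [14], and the best predictor in the span of the data can beat interpolation [16].

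Section 2 gives the setting and the main theorem. We prove the upper bounds in Section 3 and the lower bounds in Section 4. Section 5 contains examples.

## 2 Gaussian Support Vector Machines in $\frac{2m}{2m-1}$-norm Reproducing Kernel Banach Space

We fix $m\in\mathbb N$ and put $q=2m$, $r=2m-1$, $p=q/r$ and $\mathbb N_N=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\circ$ denotes the coordinatewise product.

### 2.1 The Space and the Representer Theorem

For $\sigma>0$, the kernel $e^{-\sigma^2\|x-x'\|^2}$ on $[-1,1]^d$ has the features used in [13, Section 5],
$$\phi_\nu(x)=\prod_{j=1}^d\Big(\frac{2^{\nu_j}}{\nu_j!}\Big)^{1/2}(\sigma x_j)^{\nu_j}e^{-\sigma^2x_j^2},\qquad \nu\in\mathbb N_0^d.$$
The RKBS $\mathcal B$ consists of the functions $f=\sum f_\nu\phi_\nu$ with $\|f\|_{\mathcal B}^p=\sum|f_\nu|^p<\infty$. Given data $(\boldsymbol x_i,y_i)$, a lower semi-continuous loss $L\ge0$ and $\lambda>0$, the SVM solves
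$$\min_{f\in\mathcal B}\ \frac1N\sum_{i=1}^NL(\boldsymbol x_i,y_i,f(\boldsymbol x_i))+\lambda\|f\|_{\mathcal B}^p.\tag{2.1}$$
A minimizer $f_D$ exists [13, Lemma 2.1]. Every minimizer has least norm among the functions with the same values at the data. By Lagrange multipliers, it belongs to
$$\Delta=\Big\{\sum_\nu\Big(\sum_{i=1}^Nc_i\phi_\nu(\boldsymbol x_i)\Big)^r\phi_\nu:\ c\in\mathbb R^N\Big\}.$$
All iterates of the splitting method of [13] also belong to $\Delta$.

Suppose that $L(x,y,t)=\ell(yt)$ with $\ell$ convex and $y=\pm1$. The optimality condition gives coefficients $c_i=y_ia_i$ of $f_D$ with $-p\lambda Na_i\in\partial\ell(y_if_D(\boldsymbol x_i))$. Since $\partial\ell$ is monotone,
$$(a_i-a_{i'})\big(y_if_D(\boldsymbol x_i)-y_{i'}f_D(\boldsymbol x_{i'})\big)\le0\quad\text{for all }i,i'.\tag{2.2}$$
We write $\bar a=\frac1N\sum_i a_i$.

### 2.2 Restriction to the Cube

From now on, the data lie in the cube $\{\pm1\}^d$, which carries the uniform measure. Let $\chi_T(x)=\prod_{j\in T}x_j$, and let $\hat f(T)$ be the corresponding Fourier coefficient. For $c\in\mathbb R^N$ and $I\subseteq\mathbb N_N$, put
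$$\tilde c(T)=\sum_ic_i\chi_T(\boldsymbol x_i),\qquad z_I=\mathop{\circ}_{i\in I}\boldsymbol x_i.$$
Let $\mathcal I$ be the family of subsets of $\mathbb N_N$ of odd size at most $r$. Its cardinality $R$ is at most $N^r$. For $I\in\mathcal I$, let $b_I$ be the sum of $c_{i_1}\cdots c_{i_r}$ over the tuples in which exactly the indices of $I$ occur an odd number of times.

**Lemma 2.1.** *There are positive numbers $\Gamma=\Gamma(\sigma,d)$ and $\theta=\theta(\sigma)$ such that the element of $\Delta$ with coefficients $c$ equals $\Gamma f_c$ on the cube, where*
$$f_c(x)=\sum_{T\subseteq\mathbb N_d}\theta^{|T|}\tilde c(T)^r\chi_T(x)=\sum_{I\in\mathcal I}b_I\prod_{j=1}^d(1+\theta z_{Ij}x_j).\tag{2.3}$$
*Moreover, $\theta(\sigma)\le2^{m/2}$, and $\theta(\sigma)$ takes all sufficiently small positive values.*

*Proof.* Let $T(\nu)=\{j:\nu_j\text{ is odd}\}$. On the cube, $\phi_\nu=\phi_\nu(\mathbf 1)\chi_{T(\nu)}$. Let $E$ and $O$ be the sums of $t_n=(2\sigma^2)^{mn}/(n!)^m$ over even and odd $n\ge0$. Then
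$$w_T:=\sum_{T(\nu)=T}\phi_\nu(\mathbf 1)^q=\Gamma\theta^{|T|},\qquad\Gamma=(e^{-q\sigma^2}E)^d,\quad\theta=O/E.$$
This gives the first formula. The second follows from $\tilde c(T)^r=\sum_Ib_I\chi_T(z_I)$.

Since $t_n^2\le2^mt_{n-1}t_{n+1}$, we have $t_n\le2^{m/2}(t_{n-1}+t_{n+1})/2$, and so $O\le2^{m/2}E$. Finally, $\theta$ is continuous and tends to $0$ as $\sigma\to0$. ∎

We therefore specify the bandwidth by $\theta$.

### 2.3 Assumptions and Main Theorem

**Assumption 2.1.** The following conditions hold in the rest of the paper.

(i) A nonconstant function $h:\{\pm1\}^s\to\{\pm1\}$ is fixed. We regard it as a function of the coordinates in $S=\mathbb N_s$.

(ii) The points $\boldsymbol x_i$ are independent and uniform on $\{\pm1\}^d$, and $y_i=h(\boldsymbol x_i)$.

(iii) $d\to\infty$, $N=N(d)\to\infty$ and $\log N=O(\log d)$.

Constants may depend on $h$ and $m$. A function $f$ predicts $+1$ where $f\ge0$ and $-1$ elsewhere. Let $\operatorname{err}(f)$ be the proportion of the cube on which this prediction differs from $h$.

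We write $x=(\tau,x')$ with $\tau\in\{\pm1\}^s$, call $\{\pm1\}^s\times\{x'\}$ a *fiber*, and expand
$$f_c(\tau,x')=\sum_{T\subseteq S}g_T(x')\chi_T(\tau).\tag{2.4}$$
Let $\Omega$ be the event that every $z_J$ with $1\le|J|\le2r$ has at least $d/4$ entries $-1$ among the coordinates $j>s+1$. Hoeffding's inequality and a union bound give $\mathbb P(\Omega)\to1$.

We use three degrees of $h$ (see [2] for the last two):

- $k_0$ is the least $|T|$ with $\hat h(T)\ne0$;
- the *weak degree* $k_1$ is the least degree of a nonzero $P:\{\pm1\}^s\to\mathbb R$ with $hP\ge0$;
- the *threshold degree* $k$ is the least degree of a $P$ with $hP>0$.

Then $k_0\le k_1\le k$ and $k_1\ge1$. We also put
$$h^\sharp=\sum_{|T|=k_0}\hat h(T)^r\chi_T.$$
If $hh^\sharp>0$, then $k_0=k$.

For margin losses $L=\ell(yt)$ with $\ell:\mathbb R\to[0,\infty)$, we consider two conditions.

**(C)** $\ell$ is convex, and its right derivative at $0$ is negative.

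**(M)** $\ell$ is lower semi-continuous, vanishes on $[1,\infty)$, and satisfies $\inf_{t\le t_0}\ell(t)>0$ for every $t_0<1$.

All four losses tested in [13] satisfy (M). The hinge and squared hinge losses also satisfy (C).

For a given loss, the *sample exponent* $\alpha$ is the infimum of those $\alpha'>0$ for which, with $N=\lceil d^{\alpha'}\rceil$ and some deterministic $\sigma_d,\lambda_d$, the largest error of a minimizer of (2.1) tends to $0$ in probability.

**Theorem 2.2.**

*(a) For every lower semi-continuous loss, $\alpha\ge k/(2m-1)$.*

*(b) Under (M), $\alpha\le k/m$.*

*(c) If $hh^\sharp>0$, then $\alpha=k/(2m-1)$ under either (C) or (M).*

*(d) If $k_0<k_1$, then $\alpha\ge k_1/m$ under (C). In particular, $\alpha=k/m$ for the hinge loss when $k_0<k_1=k$.*

This follows from the more precise Theorems 3.1, 3.2, 4.1 and 4.5.

## 3 Upper Bounds

### 3.1 The Margin Bound

We begin with what the standard argument of [3] gives.

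**Theorem 3.1.** *Suppose that (M) holds, $N^m/d^k\to\infty$ and $\theta=1/d$. For suitable $\lambda_d$, the largest error of a minimizer of (2.1) tends to $0$ in probability.*

*Proof.* The function $w_T^{-1}\sum_{T(\nu)=T}\phi_\nu(\mathbf 1)^r\phi_\nu$ equals $\chi_T$ on the cube and has norm $w_T^{-1/q}$. Hence a polynomial $P$ of degree $k$ with $hP\ge1$ has an extension of norm at most $B=C\Gamma^{-1/q}d^{k/q}$.

Take $\lambda=B^{-p}/d$. By comparison with this extension, every minimizer has norm at most $B$ and empirical loss at most $1/d$. Thus only a proportion $O(1/d)$ of its margins $y_if_D(\boldsymbol x_i)$ are at most $1/2$.

Let $\epsilon_i$ be independent uniform signs. By the inequalities of Hölder and Khintchine, the Rademacher complexity of the ball of radius $B$ is at most
$$\frac BN\Big(\sum_Tw_T\,\mathbb E\,\tilde\epsilon(T)^q\Big)^{1/q}\le B\sqrt{\frac qN}\,\big(\Gamma(1+\theta)^d\big)^{1/q}=O\big(d^{k/q}N^{-1/2}\big)\to0.$$
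Now apply symmetrization and contraction to a $2$-Lipschitz function of the margin lying between the indicators of $(-\infty,0]$ and $(-\infty,1/2]$. ∎

### 3.2 Classification below the Margin Bound

**Theorem 3.2.** *Suppose that $hh^\sharp>0$, $N^{2m-1}/d^k\to\infty$ and $\theta=d^{-1/2}$. Then $\operatorname{err}(f_D)\to0$ in probability, uniformly over all $\lambda>0$ and all losses satisfying (C). For a loss satisfying (M), the same holds uniformly over the minimizers if $\lambda_d$ is small enough.*

The idea is that at this bandwidth the SVM gives all samples the same weight. Then $\tilde c(T)$ is an empirical Fourier coefficient, and the power $r$ in (2.3) reduces its noise from $N^{-1/2}$ to $N^{-r/2}$. The first lemma is an analogue of the proliferation of support vectors in Hilbert spaces [7].

**Lemma 3.3.** *Let $d$ be large and $d^{-3/4}\le\theta\le1$. On $\Omega$, for every $\lambda>0$ and every loss satisfying (C), we have $\bar a>0$ and $\max_i|a_i/\bar a-1|\le\exp(-d^{1/5})$.*

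*Proof.* Expand $u_i=y_if_c(\boldsymbol x_i)/(1+\theta)^d$ as a sum over tuples $(i_1,\dots,i_r)$. If every index occurs an even number of times in $(i,i_1,\dots,i_r)$, the term is $a_{i_1}\cdots a_{i_r}$. Otherwise this product is multiplied by a factor of modulus at most
$$\Big(\frac{1-\theta}{1+\theta}\Big)^{d/4}\le\delta:=\exp(-d^{1/4}/2).$$
Thus, for a uniform vector of signs $\epsilon$,
$$\big|u_i-\mathbb E\,\epsilon_i\langle a,\epsilon\rangle^r\big|\le\delta\|a\|_1^r.$$
Suppose that $t=a_i-a_{i'}>0$, and put $Y=\sum_{l\ne i,i'}a_l\epsilon_l$. Since $r$ is odd,
$$\mathbb E(\epsilon_i-\epsilon_{i'})\langle a,\epsilon\rangle^r=\tfrac12\mathbb E\big[(Y+t)^r-(Y-t)^r\big]\ge t^r.$$
On the other hand, $u_i\le u_{i'}$ by (2.2). Hence $t\le(2\delta)^{1/r}\|a\|_1$. For large $d$, this gives $\|a\|_1\le2N|\bar a|$ and then $|a_i-\bar a|\le\exp(-d^{1/5})|\bar a|$.

If $\bar a=0$, then $a=0$, $f_D=0$ and $0\in\partial\ell(0)$, contrary to (C). If $\bar a<0$, then all $a_i<0$, and (C) forces all margins to be positive. This contradicts $\sum_ia_iy_if_c(\boldsymbol x_i)=\sum_T\theta^{|T|}\tilde c(T)^q\ge0$. ∎

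**Lemma 3.4.** *Let $\theta=d^{-1/2}$ and $N^r/d^k\to\infty$. Let $\psi=\psi_d$ be uniformly bounded functions on $\{\pm1\}^s$ such that*
$$P_d=\sum_{T\subseteq S}\theta^{|T|-k}\hat\psi(T)^r\chi_T$$
*converges to a function $P$. Then $\|\theta^{-k}f_c-P\|_{L^2}\to0$ in probability, uniformly over all $c$ with $\sum_i|c_i-\psi(\boldsymbol x_i)/N|\le N^{-1/2}$.*

*Proof.* For every $T\subseteq\mathbb N_d$,
$$|\tilde c(T)-\hat\psi(T)|\le e_T:=\Big|\frac1N\sum_i\psi(\boldsymbol x_i)\chi_T(\boldsymbol x_i)-\hat\psi(T)\Big|+N^{-1/2},$$
and Hoeffding's inequality gives $\mathbb Ee_T^{2r}\le CN^{-r}$. For each $\delta>0$ there is $C_\delta$ such that $|(u+e)^r-u^r|^2\le\delta u^{2r}+C_\delta e^{2r}$ for all real $u,e$. By Parseval's identity,
$$\|\theta^{-k}f_c-P_d\|_{L^2}^2\le\delta\|P_d\|_{L^2}^2+C_\delta\, d^k\sum_Td^{-|T|}e_T^{2r}.$$
The last term has expectation at most $CC_\delta d^kN^{-r}(1+1/d)^d\to0$, and $\delta$ is arbitrary. ∎

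**Proof of Theorem 3.2.** Put $\varrho(f)=\inf_{t>0}\|tf-h^\sharp\|_{L^2}$. Since $hh^\sharp>0$, we have $\operatorname{err}(f)\le\varrho(f)^2/\min(h^\sharp)^2$. Under (C), Lemma 3.3 allows us to apply Lemma 3.4 to $c/(N\bar a)$ with $\psi=h$ and $P=h^\sharp$. Thus $\varrho(f_D)\to0$ in probability, uniformly in $\lambda$ and $\ell$.

Under (M), fix the data. Let $f_H$ be the unique function of least norm whose margins are all at least $1$. Every minimizer of (2.1) has norm at most $\|f_H\|_{\mathcal B}$ and empirical loss at most $\lambda\|f_H\|_{\mathcal B}^p$. As $\lambda\to0$, every weak limit point of minimizers therefore equals $f_H$. So the minimizers converge to $f_H$ on the cube.

This applies in particular to the hinge loss, and $\varrho$ is continuous at $f_H\ne0$. Hence the first paragraph gives $\varrho(f_H)\to0$ in probability. For each $d$ there are finitely many possible data sets. We can thus choose a deterministic $\lambda_d$ for which every minimizer satisfies $\varrho(f_D)\le\varrho(f_H)+1/d$. ∎

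**Remark 3.5.** One step of the splitting method already achieves this. Start it at zero with any of the four losses of [13], any $\lambda$ and any penalty $\beta$. Its first subproblem has a solution $t_0y$, where $t_0>0$ minimizes $\ell(t)/N+\beta t^2/2$. The tensor equation (S-2″) of [13] is then the optimality condition of (2.1) for a positive multiple of $(t_0-t)^2$. This loss satisfies (C), so Theorem 3.2 applies to the first iterate.

### 3.3 The Reduced Machine

As in the reduced SVM of [10], we now let only a few samples carry a coefficient.

**Theorem 3.6.** *Let $h$ be arbitrary, $\theta=d^{-1/2}$, $N_0^{2m-1}/d^k\to\infty$ and $N_0=o(N)$. Let $c$ minimize the number of training errors of $f_c$ subject to $c_i=0$ for $i>N_0$. Then $\operatorname{err}(f_c)\to0$ in probability.*

Such an $N_0$ exists whenever $N^{2m-1}/d^k\to\infty$.

*Proof.* Choose $P$ of degree $k$ with $hP>0$, and put $\psi=\sum_{|T|\le k}(\theta^{k-|T|}\hat P(T))^{1/r}\chi_T$. Lemma 3.4 for the first $N_0$ points gives an admissible function whose error tends to $0$ in probability.

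Condition on these points. For each $x$, the value $f_c(x)$ is a polynomial of degree $r$ in $N_0$ parameters. The admissible classifiers therefore have VC dimension at most $2N_0\log_2(12r)=o(N)$ [1, Theorem 8.3]. Hence their empirical errors on the other $N-N_0$ points approximate their true errors uniformly. The first $N_0$ points change an empirical error by at most $N_0/N$. ∎

## 4 Lower Bounds

We use two known facts on multilinear polynomials in independent uniform signs. First, Bonami's inequality $\mathbb EP^4\le9^J(\mathbb EP^2)^2$ for $\deg P\le J$ [15, Section 9.1] and the Paley–Zygmund inequality give
$$\mathbb P\big(P^2\ge\tfrac12\mathbb EP^2\big)\ge9^{-J}/4.\tag{4.1}$$
Second, suppose that $P$ has degree $k$ and contains $A$ pairwise disjoint monomials of degree $k$ with coefficients of modulus at least $t>0$. The theorem of Razborov and Viola [17] (see [12, Theorem 1.3]) gives
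$$\mathbb P(|P|<t/2)\le CA^{-1/(k2^{k+1})}.\tag{4.2}$$

### 4.1 Arbitrary Loss Functions

**Theorem 4.1.** *Suppose that $N^{2m-1}=o\big((d/\log^2d)^k\big)$, and let $\varepsilon>0$. With probability tending to $1$, we have $\operatorname{err}(f)\ge2^{-s}-\varepsilon$ for all $\sigma>0$ and all $f\in\Delta$.*

A dimension count as in [6] does not suffice, because a tiny Fourier coefficient may decide the sign. We show that for large $\theta$ a single center decides the sign on most fibers. For small $\theta$, the irrelevant coordinates create noise that exceeds the relevant terms of degree at least $k$. We first need a matrix estimate.

**Lemma 4.2.** *Let $\zeta_1,\zeta_2,\dots$ be independent, identically distributed vectors in $\{\pm1\}^R$ with $\mathbb E\zeta_j\zeta_j^T=\mathrm{Id}$, where $R$ is arbitrary. Put $\zeta_U=\circ_{j\in U}\zeta_j$ and $G(\mathcal U)=|\mathcal U|^{-1}\sum_{U\in\mathcal U}\zeta_U\zeta_U^T$.*

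*(i) $\mathbb E\|\sum_{j\le n}\zeta_j\zeta_j^T\|\le2n+R\log(2R)$.*

*(ii) Fix $\kappa\in\mathbb N$, and suppose that $R(\log(2R)/n)^\kappa\to0$. Then $\mathbb E\|G(\mathcal U)-\mathrm{Id}\|\to0$ if $\mathcal U$ consists of the transversals of $\kappa$ disjoint blocks of size $n$. The same holds, uniformly in $l\ge\kappa$, if $\mathcal U$ consists of all $l$-subsets of a set of size at least $\kappa n+l-\kappa$.*

*Proof.* Let $B_1,\dots,B_\kappa$ be the blocks, and put $D_j=\operatorname{diag}\zeta_j$ and $\eta=\log(2R)/n$. Define
$$G_0=\mathbf 1\mathbf 1^T,\qquad G_t=\frac1n\sum_{j\in B_t}D_jG_{t-1}D_j.$$
Each $G_t$ has unit diagonal, and $G_\kappa$ is the matrix for the transversals. Given $G_{t-1}$, the matrices $D_jG_{t-1}D_j$ are independent and positive semidefinite, with mean $\mathrm{Id}$ and norm $\|G_{t-1}\|\ge1$.

The matrix Bernstein inequality [20, Theorem 6.1.1] bounds the expected norm of a sum of independent centered symmetric $R\times R$ matrices by $\sqrt{2v\log(2R)}+\frac13M\log(2R)$. Here $M$ bounds their norms, and $v$ is the norm of the sum of their expected squares. In our case $v,M\le\|G_{t-1}\|/n$. With $\mu_t=\mathbb E\|G_t\|$, we obtain
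$$\mathbb E\|G_t-\mathrm{Id}\|\le\sqrt{2\eta\mu_{t-1}}+\eta\mu_{t-1}/3,\qquad\mu_t\le2+\eta\mu_{t-1},\qquad\mu_0=R.$$
The case $t=1$ gives (i). In (ii), $\eta\mu_{\kappa-1}\le2(\eta+\dots+\eta^{\kappa-1})+\eta^\kappa R\to0$, which proves the first claim.

For the second claim, choose the blocks and a further disjoint set $V$ of size $l-\kappa$ uniformly at random. Then $G(\mathcal U)$ is the average of $\operatorname{diag}(\zeta_V)G_\kappa\operatorname{diag}(\zeta_V)$ over this choice, and the norm is convex. ∎

The next proof adapts the integration by parts used for overlaps in spin glasses [19].

**Lemma 4.3.** *Let $\theta_0\to0$ and $\theta_0^2d/\log d\to\infty$. On $\Omega$, we have $\operatorname{err}(f_c)\ge2^{-s}-o(1)$, uniformly in $c$ and in all $\sigma$ with $\theta(\sigma)\ge\theta_0$.*

*Proof.* We allow arbitrary real $b_I$ in (2.3). If $b=0$ or $\theta=1$, then $f_c$ vanishes outside at most $R$ points, and the claim is clear.

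Let $b\ne0$ and $\theta<1$, and put $\gamma=\operatorname{artanh}\theta\ge\theta_0$. Then $f_c(x)$ is a positive multiple of $\sum_Ib_Ie^{\gamma\langle z_I,x\rangle}$. Define a probability vector $\pi$ and its means by
$$\pi_I\propto|b_I|^{\theta_0/\gamma}\exp\Big(\theta_0\sum_{j>s+1}z_{Ij}x_j\Big),\qquad\mu_j=\sum_I\pi_Iz_{Ij}.$$
For $j>s+1$, we have $\mu_j=\tanh(u_j+\theta_0x_j)$, where $u_j\in[-\infty,\infty]$ does not depend on $x_j$. Since $|(\log\operatorname{sech}^2)'|\le2$, averaging over $x_j$ gives
$$\mathbb E_x\,x_j\mu_j\ge\theta_0e^{-4\theta_0}\,\mathbb E_x(1-\mu_j^2).$$
We sum over $j>s+1$. The left side is at most $\mathbb E_x\max_I\sum_jz_{Ij}x_j\le\sqrt{2d\log R}$. On $\Omega$,
$$\sum_j(1-\mu_j^2)=\sum_{I,I'}\pi_I\pi_{I'}\sum_j(1-z_{Ij}z_{I'j})\ge\frac d2\big(1-\max_I\pi_I\big).$$
Therefore $\mathbb E_x(1-\max_I\pi_I)\to0$.

Suppose that $\pi_I\ge2/3$. Whatever $x_1,\dots,x_{s+1}$ are, the ratio of the total modulus of the other terms of $f_c$ to the modulus of term $I$ is at most $(e^{2\theta_0(s+1)}/2)^{\gamma/\theta_0}<1$. Thus, for all but a proportion $o(1)$ of $(x_j)_{j>s+1}$, the sign of $f_c$ is nonzero and independent of $x_1,\dots,x_{s+1}$. Since $h$ is nonconstant, the claim follows.

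If $\theta>1$, use $1+\theta t=\theta t(1+t/\theta)$ for $t=\pm1$. It shows that $f_c$ is $\chi_{\mathbb N_d}$ times a function of the same form with parameter $1/\theta\in[2^{-m/2},1)$. By the previous paragraph, the sign of $f_c$ changes with $x_{s+1}$ on all but a proportion $o(1)$ of the cube. Hence $\operatorname{err}(f_c)\ge\frac12-o(1)$. ∎

**Lemma 4.4.** *Let $n=o(d)$, $\theta_0^2n\to0$ and $R(\log d/n)^k\to0$. For every $\varepsilon>0$ there are sets $W=W_d\subseteq\mathbb N_d\setminus S$ such that, with probability tending to $1$, every function*
$$F(x)=\sum_{I\in\mathcal I}b_I\prod_{j\in W}(1+\theta z_{Ij}x_j),\qquad b\ne0,\quad0<\theta\le\theta_0,$$
*satisfies $\mathbb P_x(|F|\le\rho/8)\le\varepsilon$, where $\rho=\theta^kn^{k/2}\|b\|$.*

*Proof.* Fix a large integer $A$. Let $W$ be a union of $Ak$ disjoint blocks of size $n$, arranged in $A$ groups of $k$ blocks. Apply Lemma 4.2 to $\zeta_j=(z_{Ij})_{I\in\mathcal I}$. With probability tending to $1$, we have $G\succeq\frac12\mathrm{Id}$ for the transversals of each group, and $G\preceq2\,\mathrm{Id}$ for the $k$-subsets of $W$. We fix such data.

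The Fourier coefficients are $\hat F(U)=\theta^{|U|}\langle b,\zeta_U\rangle$. Splitting each set of size above $k$ into a $k$-set and a nonempty set $V$, we bound the part of degree above $k$ by
$$\|F_{>k}\|_{L^2}^2\le\sum_{V\ne\emptyset}\theta^{2k+2|V|}\sum_{|U|=k}\langle b\circ\zeta_V,\zeta_U\rangle^2\le2(Ak)^k\big((1+\theta^2)^{Akn}-1\big)\rho^2=o(\rho^2).$$

Let $F_t$ be the part of $F$ indexed by the transversals of group $t$. The $F_t(x)$ are independent, and $\mathbb E_xF_t^2\ge\rho^2/2$. By (4.1) and Chebyshev's inequality, at least $9^{-k}A/8$ of them have modulus at least $\rho/2$, except with probability $O(1/A)$.

Now multiply each block of $x$ by its own independent uniform sign. This preserves the distribution of $x$. For fixed $x$, the part $F_{\le k}$ becomes a polynomial of degree at most $k$ in the block signs. The product of the signs in group $t$ has coefficient exactly $F_t(x)$. By (4.2), $\mathbb P_x(|F_{\le k}|<\rho/4)\le\varepsilon/2$ if $A$ is large enough. Finally, $\mathbb P_x(|F_{>k}|\ge\rho/8)=o(1)$. ∎

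**Proof of Theorem 4.1.** Put $n=\lfloor d/(\omega^2\log d)\rfloor$ and $\theta_0^2=\omega\log d/d$, where $\omega\to\infty$ so slowly that the hypotheses of Lemmas 4.3 and 4.4 hold. By Lemma 4.3, we may assume $\theta\le\theta_0$. We may also assume $b\ne0$.

Fix the coordinates of $x$ outside $S\cup W$. Absorb their positive factors into $b$, and define $\rho$ with this new vector. For $|T|\ge k$, the coefficients in (2.4) satisfy
$$\mathbb E_x|g_T|\le\theta^k\|b\|_1\le\theta^k\sqrt R\,\|b\|=o(\rho).$$
For each $\tau$, the function $f_c(\tau,\cdot)$ has the form in Lemma 4.4, with a coefficient vector of norm at least $(1-\theta)^s\|b\|\ge\|b\|/2$. Hence all but a proportion $2^s\varepsilon+o(1)$ of the fibers satisfy
$$\min_\tau|f_c(\tau,x')|>\rho/16>\sum_{|T|\ge k}|g_T(x')|.$$
On such a fiber, $f_c$ has the same strict signs as a polynomial in $\tau$ of degree less than $k$. It therefore misclassifies a point of the fiber. Thus $\operatorname{err}(f_c)\ge2^{-s}-\varepsilon-o(1)$ uniformly, and $\varepsilon$ is arbitrary. ∎

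### 4.2 Convex Loss Functions

By Theorem 3.6, no better exponent holds for all of $\Delta$. The next result uses the optimality of $f_D$.

**Theorem 4.5.** *Suppose that $k_0<k_1$ and $N^m=o\big((d/\log^2d)^{k_1}\big)$. There is $\varepsilon_0=\varepsilon_0(h,m)>0$ such that*
$$\liminf_{d\to\infty}\mathbb E\operatorname{err}(f_D)\ge\varepsilon_0$$
*for all deterministic sequences $\sigma_d,\lambda_d$ and every loss satisfying (C).*

The idea is that, with so few samples, the SVM cannot cancel the component of the labels of degree $k_0$. This component then dominates the terms that correct classification requires. To make this precise, note that there is a constant $C_h$ such that every $F:\{\pm1\}^s\to\mathbb R$ with $hF\ge0$ satisfies
$$\max_\tau|F(\tau)|\le C_h\max_{|T|\ge k_1}|\hat F(T)|.\tag{4.3}$$
Indeed, by the definition of $k_1$, the last maximum has no zero on the compact set $\{F:hF\ge0,\ \max|F|=1\}$. Consequently, a fiber on which $f_c$ violates (4.3) contains an error.

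**Lemma 4.6.** *There is $\Lambda=\Lambda(h)$ with the following property. If $d$ is large, $\theta\le d^{-3/4}$, $c\ne0$ and $\|f_c\|_{L^2}\ge\Lambda\theta^{k_1}\|c\|_1^r$, then $\operatorname{err}(f_c)\ge2^{-s}9^{-3k_1}/8$.*

*Proof.* Put $f=f_c$, $M=\theta^{k_1}\|c\|_1^r$ and $J=3k_1$. We have $|\tilde c(T)|\le\|c\|_1$ and $\theta^2d\le\theta^{2/3}$. Thus, for large $d$ and $|T|\ge k_1$,
$$\|g_T\|_{L^2}^2\le(1+\theta^2)^dM^2\le2M^2,\qquad\|f_{>J}\|_{L^2}^2\le\|c\|_1^{2r}\sum_{l>J}(\theta^2d)^l\le M^2.$$
Outside a set of measure $O(1/\Lambda)$, all these functions have modulus at most $\sqrt\Lambda M$. By (4.1), $|f_{\le J}|\ge(\Lambda-1)M/2$ on a set of measure at least $9^{-J}/4$. For large $\Lambda$, the inequality (4.3) therefore fails on at least a proportion $9^{-J}/8$ of the fibers. ∎

**Proof of Theorem 4.5.** Fix $T_0$ with $|T_0|=k_0$ and $\hat h(T_0)\ne0$. After passing to subsequences, it is enough to consider three cases.

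**(I)** Let $\theta\ge d^{-1/4}$. Then Lemma 4.3 applies.

**(II)** Let $d^{-3/4}\le\theta\le d^{-1/4}$. Let $n_I$ be the number of tuples in the definition of $b_I$, and consider the probability vector
$$\pi_I\propto n_I\prod_{j>s}(1+\theta z_{Ij}x_j).$$
By Lemma 3.3, on $\Omega$ and up to a positive factor that does not depend on $T\subseteq S$,
$$g_T(x')=\theta^{|T|}\big(Z_T+o(1)\big),\qquad Z_T=\sum_I\pi_I\prod_{i\in I}y_i\chi_T(\boldsymbol x_i)\in[-1,1].$$
The vector $\pi$ is independent of the first $s$ coordinates of the data. Hence $\mathbb E(Z_{T_0}\mid\pi)=\sum_I\pi_I\hat h(T_0)^{|I|}$. All $|I|$ are odd and at most $r$, so this has modulus at least $\mu=|\hat h(T_0)|^r$.

It follows that $|Z_{T_0}|\ge\mu/2$ with probability at least $\mu/2$ over the data and $x'$. On this event and $\Omega$, the inequality (4.3) fails for large $d$, since $\max_\tau|f_c(\tau,x')|\ge|g_{T_0}(x')|$ and $\theta^{k_0-k_1}\to\infty$. Thus $\mathbb E\operatorname{err}(f_D)\ge2^{-s}\mu/2-o(1)$.

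**(III)** Let $\theta\le d^{-3/4}$. We verify the hypothesis of Lemma 4.6. By (C), $c\ne0$. Put $v=c-\bar ay$, so that $v_i=y_i(a_i-\bar a)$. Summing (2.2) over all pairs gives
$$\sum_T\theta^{|T|}\tilde c(T)^r\tilde v(T)=\sum_i(a_i-\bar a)y_if_c(\boldsymbol x_i)\le0.\tag{4.4}$$
Let $\kappa$ be the least positive integer with $d^\kappa\ge N\log^{k_1+1}d$. By hypothesis, $\kappa\le k_1$ for large $d$, and we may assume that $\kappa$ is constant. Put
$$\mathcal H=\{T:|T\setminus S|\ge\kappa\},\qquad\mathcal L=\{T:|T\setminus S|<\kappa\},\qquad w=\sum_{T\in\mathcal H}\theta^{|T|}.$$
Then $(\theta d)^\kappa+(\theta d)^{k_1}=O(w)$. We estimate three parts of (4.4). The symbols $O_P$ and $o_P$ denote bounds in probability, which do not depend on $c$.

First, $|\mathcal L|=O(d^{\kappa-1})=O(N\log^{k_1+1}d)$. Apply Lemma 4.2(i) to the $N$ vectors $(\chi_T(\boldsymbol x_i))_{T\in\mathcal L}$. Together with the Cauchy–Schwarz inequality, this gives
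$$\Big|\sum_{T\in\mathcal L}\theta^{|T|}\tilde c(T)^r\tilde v(T)\Big|\le O_P\big(N^{1/2}\log^{1+k_1/2}d\big)\,\|f_c\|_{L^2}\|v\|.\tag{4.5}$$

Second, the sets $T$ disjoint from $S$ with $\kappa\le|T|\le d/2$ carry weight $(1-o(1))w$. Indeed, $(1+\theta)^s\to1$, and consecutive terms $\binom{d-s}l\theta^l$ have ratio at most $4\theta$ for $l\ge d/4$. Apply Lemma 4.2(ii) to the coordinate columns of the data, with $R=N$ and $n=\lfloor d/(3\kappa)\rfloor$, and average over $l$. With probability tending to $1$,
$$\sum_{T\in\mathcal H}\theta^{|T|}\tilde v(T)^2\ge\tfrac12w\|v\|^2\quad\text{for all }v.$$
The inequality $(u^r-t^r)(u-t)\ge2^{1-r}(u-t)^q$ and Jensen's inequality now give
$$\sum_{T\in\mathcal H}\theta^{|T|}\big(\tilde c(T)^r-\bar a^r\tilde y(T)^r\big)\tilde v(T)\ge2^{1-r-m}w\|v\|^q.\tag{4.6}$$

Third, put $V_i=\sum_{T\in\mathcal H}\theta^{|T|}\tilde y(T)^ry_i\chi_T(\boldsymbol x_i)$. For $T\in\mathcal H$, the vector $(y_i\chi_T(\boldsymbol x_i))_i$ is uniform on $\{\pm1\}^N$. Two such vectors are independent unless $T\setminus S=T'\setminus S$. Therefore $\mathbb EV_i$ does not depend on $i$, and
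$$\operatorname{Var}V_i\le CN^r\sum_{T\in\mathcal H}\theta^{2|T|}\le CN^r\theta^\kappa w=O(N^rw^2/d^\kappa).$$
Since $N=o(d^\kappa)$, we get $\|V-\mathbb EV\|=o_P(wN^{r/2})$. Using $\sum_i(a_i-\bar a)=0$ and $\sqrt N|\bar a|\le\|c\|$, we obtain
$$\Big|\sum_{T\in\mathcal H}\theta^{|T|}\bar a^r\tilde y(T)^r\tilde v(T)\Big|=\Big|\bar a^r\sum_i(a_i-\bar a)(V_i-\mathbb EV_i)\Big|\le o_P(w)\|c\|^r\|v\|.\tag{4.7}$$

Combining (4.4)–(4.7), we find
$$\|v\|^r\le o_P(1)\|c\|^r+O_P\Big(\frac{N^{1/2}\log^{1+k_1/2}d}{(\theta d)^{k_1}}\Big)\|f_c\|_{L^2}.$$
Suppose that $\|f_c\|_{L^2}<\Lambda\theta^{k_1}\|c\|_1^r$. Since $\|c\|_1\le\sqrt N\|c\|$, the last term is at most
$$O_P\big(N^md^{-k_1}\log^{1+k_1/2}d\big)\|c\|^r=o_P(1)\|c\|^r.$$
Thus $\|v\|\le o_P(1)\|c\|$. As $\|c\|^2=N\bar a^2+\|v\|^2$, the law of large numbers gives
$$\|c\|_1\le(1+o_P(1))N|\bar a|,\qquad\tilde c(T_0)=N\bar a\big(\hat h(T_0)+o_P(1)\big).$$
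Consequently,
$$\|f_c\|_{L^2}\ge\theta^{k_0}|\tilde c(T_0)|^r\ge\big(|\hat h(T_0)|^r-o_P(1)\big)\theta^{k_0}\|c\|_1^r.$$
Since $\theta^{k_0-k_1}\to\infty$, this contradicts our supposition outside an event of probability $o(1)$. Hence Lemma 4.6 applies with probability tending to $1$. ∎

## 5 Examples

### 5.1 Parities and Majorities

For $h=x_1\cdots x_k$, we have $h^\sharp=h$. More generally, let $h$ be the majority of an odd number of parities on disjoint sets of size $k$. Then $h^\sharp$ is a positive multiple of their sum, and so $hh^\sharp>0$. By Theorem 2.2(c), the sample exponent is $k/(2m-1)$ for all four losses of [13], and also for the square and logistic losses. Every increase of $m$ thus saves a power of $d$.

### 5.2 Conjunctions

Let $h=x_1\cdots x_{k-1}\min\{x_k,x_{k+1}\}$. For signs $u,t$ we have $2\min\{u,t\}=u+t+ut-1$, and hence $k_0=k-1$. The polynomial $x_1\cdots x_{k-1}(x_k+x_{k+1}-1)$ has degree $k$ and the strict signs of $h$.

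The function $x_1\cdots x_{k-1}(x_k+x_{k+1}+x_kx_{k+1})$ also has the strict signs of $h$, and it is orthogonal to every polynomial of degree less than $k$. So no nonzero such polynomial satisfies $hP\ge0$. The weak degree and the threshold degree therefore both equal $k$.

By Theorem 2.2(d), the sample exponent for the hinge and squared hinge losses is $k/m$. Together with Section 5.1 and Theorems 3.6 and 4.1, this proves Table 1. For instance, take $k=6$. The exponent is $6$ in the RKHS, $3$ in the $\frac43$-norm RKBS, and $2$ for the reduced machine in that RKBS.

Likewise, every nonconstant linear threshold function with nonzero mean has $k_0=0$ and $k_1=k=1$. Its exponent for the hinge loss is $1/m$, whereas that of a majority is $1/(2m-1)$.

## 6 Final Remarks

The experiments of [13] vary both the space and the loss. In our model, a change of loss cannot replace a change of space. By Theorem 2.2(a) and (b), for every target, the hinge loss in the $\frac43$-norm RKBS has exponent at most $k/2$, while every loss in the Gaussian RKHS has exponent at least $k$. The saving is in samples: the expansion (2.3) still has about $d^k$ terms when $N\approx d^{k/(2m-1)}$.

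We have not determined the exact exponent for the targets outside Theorem 2.2(c) and the equality case of (d). We also leave open whether a nonconvex margin loss in (2.1) can beat $k/m$ for the targets of Section 5.2. By Theorem 4.1, it cannot beat $k/(2m-1)$.
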